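\documentclass[10pt]{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\title[Counting First Visits]{Counting First Visits: A Short Proof of Convergence for Distributed Matrix Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of a theorem of Aletti and Naldi on matrix scaling by single rows and columns, normalized in an arbitrary order. The theorem says that the rows and columns chosen infinitely often have sums tending to one exactly when the initial matrix has a positive diagonal adapted to them. The proof rests on one elementary inequality: after any run of steps, the total error on the rows and columns visited is at most the sum of the errors found at their first visits. Repeated visits cost nothing, so convergence of the sums follows directly, without subsequences or an argument by contradiction. We then show that the matrices converge and identify their limit. As applications, we recover the result on decentralized random walks and obtain an explicit bound on the number of sweeps that holds for every update order.
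\end{abstract}

\maketitle

\section{Introduction}

To scale a nonnegative matrix is to multiply its rows and columns by positive numbers so that they reach given sums. The question goes back to work on telephone traffic and contingency tables, and its history is surveyed in \cite{Idel}. When all the target sums equal one, Sinkhorn and Knopp \cite{SK} proved that normalizing all rows and all columns in turn converges if and only if the matrix has a positive diagonal.

Aletti and Naldi \cite{AN} studied a local version of this process. Each step normalizes one \emph{line}, that is, one row or one column. The order is arbitrary, and some lines may be abandoned. Let $\cK_0$ be the set of lines chosen infinitely often. Their main theorem \cite[Theorem~3.4]{AN} states that the sums of these lines tend to one if and only if some set of positive entries meets each line of $\cK_0$ exactly once.

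It is easy to show that a line has sum close to one at the late times when it is chosen. The difficulty lies between those times: a line may wait arbitrarily long, and many small corrections of other lines might add up to a large error on it. Two methods are available to exclude this.

The method of \textbf{oscillation counting} is used in \cite{AN}. After two-sided estimates on the product of the scaling factors and a lemma on infinite products, one supposes that a line sum does not converge. Two interlaced sequences of crossing times are then built, and each crossing is shown to consume a fixed amount of $L_1$ error.

The method of \textbf{Bregman projections} treats each step as a projection for the Kullback--Leibler divergence \cite{Bregman,Csiszar}. Arbitrary orders were studied by Censor and Reich \cite{CR} and by Bauschke and Borwein \cite{BB}, and this theory gives the shortest earlier route to sufficiency that we know. One takes a convergent subsequence and supposes that its limit violates a constraint. Each term is followed up to the first use of a violated constraint. Monotonicity of the divergence from the limit shows that this second subsequence has the same limit, which contradicts the vanishing of the steps.

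The contribution of this paper is to replace both arguments by a finite inequality. Start counting at any time, and add up the errors of only those lines that have been visited since then. This total starts at zero, and it can increase only when a line is visited for the first time. That happens at most $2N$ times for an $N\times N$ matrix. Hence, if every step of a run corrects an error of at most $\varepsilon$, the total never exceeds $2N\varepsilon$, however long the run is (Proposition~\ref{prop:first}). Sufficiency then needs no crossing times, no limit matrix and no compactness, and the same proof gives a rate.

Several ingredients come from earlier work. The monotonicity of the full $L_1$ error is in \cite{Pukelsheim} for the alternating algorithm and in \cite{AN} for single lines. The closest relative of our inequality is the Imbalance Lemma of Cai, Altschuler and Diakonikolas \cite[Lemma~5]{CAD}. It concerns Osborne's balancing algorithm, in cycles that update each index exactly once. Restricting the error to the visited lines is what lets us allow unlimited repetitions; induction on the number of distinct constraints used is also familiar for products of projections \cite{Bauschke}. Our product function combines the diagonal product of \cite{SK} with the divergence of \cite{Bregman,Csiszar}; see also \cite{BL}. Necessity uses the textbook proof of Birkhoff's theorem \cite{Birkhoff,Schrijver}, and the passage from the sums to the matrices follows Csisz\'ar \cite{Csiszar}. All of these steps are proved below, and no result of \cite{AN} is used.

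The second section computes the effect of one step and proves the inequality on first visits. The third section proves the main theorem and describes the limit. The fourth contains the two applications.

\section{Line sums, errors and products}

Let $\cL=\{r,c\}\times\{1,\ldots,N\}$ be the set of \emph{lines}. The position $(i,j)$ lies on exactly two of them, the row $(r,i)$ and the column $(c,j)$. We write $s_\ell(W)$ for the sum of the entries of $W$ on the line $\ell$, and $\cM$ for the set of nonnegative $N\times N$ matrices with no null line.

\begin{defn}
For $S\subseteq\cL$ and nonnegative $N\times N$ matrices $B$ and $W$, put
\[
d_S(W)=\sum_{\ell\in S}|s_\ell(W)-1|,
\qquad
F_B(W)=\prod_{i,j}W_{ij}^{B_{ij}}\,e^{-W_{ij}},
\]
with the convention $0^0=1$.
\end{defn}

For $b\ge0$, the function $w\mapsto w^be^{-w}$ is continuous on $[0,\infty)$ and attains its maximum only at $w=b$. Thus $F_B$ is continuous, and
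\begin{equation}\label{eq:max}
F_B(W)\le F_B(B),\qquad\text{with equality only for }W=B .
\end{equation}

\subsection{Normalization of one line}

\begin{defn}
For $\ell\in\cL$, the operator $T_\ell\colon\cM\to\cM$ divides the entries on $\ell$ by their sum and leaves the other entries unchanged.
\end{defn}

\begin{lem}\label{lem:step}
Let $W\in\cM$, $\ell\in\cL$ and $a=s_\ell(W)$. Then
\begin{align}
d_S(T_\ell W)&\le d_{S\setminus\{\ell\}}(W)+|a-1|=d_S(W)
&&\text{if }\ell\in S,\label{eq:stepd}\\
F_B(T_\ell W)&=\frac{e^{a-1}}{a}\,F_B(W)\ge F_B(W)
&&\text{if }s_\ell(B)=1.\label{eq:stepF}
\end{align}
\end{lem}

\begin{proof}
The absolute changes of the entries on $\ell$ add up to $a\,|1/a-1|=|a-1|$. Each of these entries lies on exactly one other line, so the total error of the other lines of $S$ grows by at most $|a-1|$. The error of $\ell$ becomes zero. This proves \eqref{eq:stepd}.

The step lowers $\sum_{i,j}W_{ij}$ by $a-1$ and divides $\prod_{i,j}W_{ij}^{B_{ij}}$ by $a^{s_\ell(B)}=a$. Since $e^{a-1}\ge a$, we get \eqref{eq:stepF}.
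\end{proof}

\subsection{Successive normalizations}

\begin{defn}
Given $W_0\in\cM$ and any sequence of lines $(\ell_t)_{t\ge1}$, the \emph{normalized sequence} is $W_t=T_{\ell_t}W_{t-1}$. We write $a_t=s_{\ell_t}(W_{t-1})$ for the divisor used at step $t$, and $\cK_0$ for the set of lines that occur infinitely often in $(\ell_t)_t$.
\end{defn}

Each $W_t$ is \emph{diagonally equivalent} to $W_0$: it equals $D_1W_0D_2$ for some diagonal matrices with positive diagonal entries. In particular, it has the same zeros as $W_0$. The sequence is bounded, because every entry either has its initial value or is at most one.

\begin{prop}[first visits]\label{prop:first}
Fix $m\ge0$ and let $S_t=\{\ell_u\colon m<u\le t\}$. Then, for every $t>m$,
\[
d_{S_t}(W_t)\le\sum_{\substack{m<u\le t\\ \ell_u\notin S_{u-1}}}|a_u-1|\le 2N\max_{m<u\le t}|a_u-1| .
\]
\end{prop}

\begin{proof}
The quantity $d_{S_u}(W_u)$ is zero for $u=m$. Apply \eqref{eq:stepd} at step $u$ with $S=S_u$. If $\ell_u\in S_{u-1}$, then $S_u=S_{u-1}$ and the quantity does not increase. Otherwise $S_u\setminus\{\ell_u\}=S_{u-1}$, and it increases by at most $|a_u-1|$. The second case occurs at most once for each line.
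\end{proof}

\section{Positive diagonals and the behavior of $(W_t)_t$}

We use the diagonals introduced in \cite{AN}.

\begin{defn}
Let $\cK\subseteq\cL$. A \emph{$\cK$-diagonal} is a set of positions that contains exactly one position of each line in $\cK$; nothing is required of the other lines. Its indicator matrix is a \emph{$\cK$-permutation matrix}. The diagonal is \emph{positive} for $W$ if $W_{ij}>0$ at all its positions.

The matrix $W^{\cK}$ is obtained from $W$ by setting to zero every entry that lies on no positive $\cK$-diagonal. For $\cK=\cL$ we write $W^+=W^{\cL}$, and we say that $W$ \emph{has support} if it has a positive $\cL$-diagonal.
\end{defn}

The following form of Birkhoff's theorem contains \cite[Theorem~3.3]{AN}.

\begin{lem}\label{lem:birk}
Let $A$ be nonnegative, with $s_\ell(A)=1$ for all $\ell\in\cK$. Then the matrix with entries $\min(A_{ij},1)$ is a convex combination of $\cK$-permutation matrices. Hence $A$ has a positive $\cK$-diagonal, and every positive entry of $A$ lies on one.
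\end{lem}

\begin{proof}
The truncated matrix belongs to the polytope $Q$ of matrices in $[0,1]^{N\times N}$ with sum one on each line of $\cK$. It suffices to show that the vertices of $Q$ have entries in $\{0,1\}$.

Suppose that $X\in Q$ has an entry in $(0,1)$. Regard the positions of such entries as the edges of a bipartite graph on $\cL$. No line of $\cK$ has degree one, since its sum is an integer. The graph contains either an even cycle or a path joining two lines of degree one. Let $Z$ be alternately $+1$ and $-1$ along this cycle or path, and zero elsewhere. Then $s_\ell(Z)=0$ for all $\ell\in\cK$. So $X\pm\varepsilon Z\in Q$ for small $\varepsilon>0$, and $X$ is not a vertex.
\end{proof}

We can now state the main theorem.

\begin{thm}[{\cite[Theorem~3.4]{AN}}]\label{thm:main}
Let $(W_t)_t$ be a normalized sequence. Then $W_0$ has a positive $\cK_0$-diagonal if and only if
\[
s_\ell(W_t)\mathop{\longrightarrow}\limits_{t\to\infty}1\qquad\text{for every }\ell\in\cK_0 .
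\]
\end{thm}

One intermediate result is needed, namely that the steps become small.

\begin{prop}\label{prop:small}
Suppose that $\ell_t\in\cK$ for all $t>t_0$, and let $P$ be the indicator matrix of a positive $\cK$-diagonal of $W_0$. Then $a_t\to1$. Moreover, $(W_t)_{ij}\ge F_P(W_{t_0})>0$ whenever $P_{ij}=1$ and $t\ge t_0$.
\end{prop}

\begin{proof}
Each factor of $F_P$ has the form $we^{-w}$ or $e^{-w}$, so it is at most one. By \eqref{eq:stepF}, for $t\ge t_0$ the sequence $F_P(W_t)$ is positive and nondecreasing. It therefore has a finite positive limit, and the ratios $e^{a_t-1}/a_t$ of consecutive terms tend to one. The function $e^{a-1}/a$ is strictly decreasing on $(0,1]$, strictly increasing on $[1,\infty)$, and equal to one at $a=1$. Hence $a_t\to1$. Finally, if $P_{ij}=1$, then $(W_t)_{ij}\ge F_P(W_t)\ge F_P(W_{t_0})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
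Choose $t_0$ such that $\ell_t\in\cK_0$ for all $t>t_0$. Assume that $W_0$ has a positive $\cK_0$-diagonal, and let $\varepsilon>0$. By Proposition~\ref{prop:small}, there is $m\ge t_0$ with $|a_u-1|\le\varepsilon$ for all $u>m$. For all large $t$, the lines $\ell_{m+1},\ldots,\ell_t$ make up exactly $\cK_0$. Proposition~\ref{prop:first} then gives $d_{\cK_0}(W_t)\le2N\varepsilon$.

Conversely, assume that the sums tend to one, and let $A$ be a limit point of the bounded sequence $(W_t)_t$. By Lemma~\ref{lem:birk}, $A$ has a positive $\cK_0$-diagonal. It is also positive for $W_0$, because $A$ vanishes wherever $W_0$ does.
\end{proof}

\begin{rem}
In \cite{AN}, necessity is derived from Lemma~3.2 of that paper. The lemma asserts that a set of lines with no positive diagonal contains a nonempty subset with no positive diagonal, whose lines meet the lines outside it only in zero entries. This fails for
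\[
W=\begin{psmallmatrix}1&1&1\\0&0&1\\0&0&1\end{psmallmatrix},\qquad \cK=\{(r,1),(c,1),(c,2)\}.
\]
Here $\cK$ has no positive diagonal, each of its proper subsets has one, and $W_{13}>0$. The proof above shows that the theorem is unaffected.
\end{rem}

\subsection{Identification of the limit}

In \cite[Theorem~3.7]{AN}, every limit point of $(W_t)_t$ is shown to be diagonally equivalent to $W_0^{\cK_0}$. The function $F_B$ gives this, and it also shows that there is only one limit point.

\begin{thm}\label{thm:limit}
If $W_0$ has a positive $\cK_0$-diagonal, then $(W_t)_t$ converges to a matrix that is diagonally equivalent to $W_0^{\cK_0}$.
\end{thm}

\begin{proof}
Let $A$ be a limit point. By Theorem~\ref{thm:main}, $s_\ell(A)=1$ for all $\ell\in\cK_0$, so $F_A(W_t)$ is eventually nondecreasing by \eqref{eq:stepF}. It tends to $F_A(A)$ along a subsequence, hence along the whole sequence. Any limit point $A'$ thus satisfies $F_A(A')=F_A(A)$, and $A'=A$ by \eqref{eq:max}. Since the sequence is bounded, $W_t\to A$.

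Let $\Sigma$ be the union of the positive $\cK_0$-diagonals of $W_0$. The matrix $A$ is positive on $\Sigma$ by Proposition~\ref{prop:small}, and it is zero outside $\Sigma$ by Lemma~\ref{lem:birk}. The vectors
\[
\big(\log (W_t)_{ij}-\log (W_0)_{ij}\big)_{(i,j)\in\Sigma}
\]
lie in the linear subspace $\{(x_i+y_j)_{(i,j)\in\Sigma}\colon x,y\in\mathbb{R}^N\}$. This subspace is closed, so it contains their limit. Thus $A_{ij}=e^{x_i}(W_0)_{ij}\,e^{y_j}$ on $\Sigma$, for some $x,y\in\mathbb{R}^N$.
\end{proof}

Taking $\cK_0=\cL$, we recover \cite[Corollaries~2 and~3]{AN}.

\begin{cor}\label{cor:all}
Suppose that every line is normalized infinitely often. Then $d_{\cL}(W_t)\to0$ if and only if $W_0$ has support. In that case $(W_t)_t$ converges to the only doubly stochastic matrix that is diagonally equivalent to $W_0^+$. In particular, the limit does not depend on the order.
\end{cor}

\begin{proof}
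Only uniqueness remains to be proved. Let $A$ and $A'$ be doubly stochastic, with $A'=D_1AD_2$ for positive diagonal matrices $D_1,D_2$. Put $\rho=\det D_1\det D_2$. The entries of each of $A$ and $A'$ add up to $N$, so
\[
F_A(A')=\rho\,F_A(A),\qquad F_{A'}(A)=\rho^{-1}F_{A'}(A').
\]
By \eqref{eq:max}, both $\rho$ and $\rho^{-1}$ are at most one. Hence $\rho=1$, and $A'=A$ by the equality case.
\end{proof}

\section{Applications}

Neither application is needed for the results above. The first is the random walk that motivated \cite{AN}. The second uses the fact that Proposition~\ref{prop:first} holds in finite time.

\subsection{The decentralized random walk}

\begin{defn}
View $W_0\in\cM$ as a weighted directed graph on $\{1,\ldots,N\}$, and fix a starting vertex $X_1$. At time $t\ge1$, the \emph{decentralized random walk} sets
\[
V_t=T_{(r,X_t)}T_{(c,X_t)}V_{t-1},\qquad\text{where }V_0=W_0 .
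\]
Given the past, it then moves to $X_{t+1}=j$ with probability $(V_t)_{X_tj}$.
\end{defn}

Thus $V_t=W_{2t}$ for a normalized sequence with a random order. A random $W_0$ is handled by conditioning on it.

We use two standard facts \cite[Chapter~2]{HH}. First, if $(E_t)_t$ are events adapted to a filtration $(\mathcal{F}_t)_t$, then almost surely on $\{\sum_t\mathbb{P}(E_{t+1}\mid\mathcal{F}_t)=\infty\}$ infinitely many of them occur. Second, the averages of uniformly bounded martingale differences tend to zero almost surely.

\begin{thm}[{\cite[Theorem~4.2]{AN}}]
Suppose that $W_0$ has support and that $W_0^+$ is irreducible. Almost surely, $V_t$ converges to the doubly stochastic matrix $A$ that is diagonally equivalent to $W_0^+$, and each vertex is visited with limiting frequency $1/N$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:small} with $\cK=\cL$ and $t_0=0$. It shows that the weights of the edges of $W_0^+$ stay above a positive constant that depends only on $W_0$. By the first fact, if $i$ is visited infinitely often and $(W_0^+)_{ij}>0$, then almost surely so is $j$. By irreducibility, all vertices are visited infinitely often, and Corollary~\ref{cor:all} gives $V_t\to A$.

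Now apply the second fact to $\mathbf{1}_{\{X_{t+1}=j\}}-(V_t)_{X_tj}$. Since $V_t\to A$, every limit point $\pi$ of the vector of visit frequencies satisfies $\pi=\pi A$. As $A$ is irreducible and doubly stochastic, $\pi$ is uniform.
\end{proof}

\subsection{The number of sweeps in an arbitrary order}

A \emph{sweep} is a block of consecutive steps in which every line is normalized at least once. Its length is not restricted.

\begin{thm}
Suppose that $(W_0)_{i\sigma(i)}>0$ for all $i$, where $\sigma$ is a permutation, and put
\[
\Delta=\sum_{i,j}(W_0)_{ij}-N-\sum_i\log(W_0)_{i\sigma(i)} .
\]
If the first $T$ steps split into $k\ge1$ sweeps, then the mean error $\delta=d_{\cL}(W_T)/(2N)$ satisfies
\[
\delta-\log(1+\delta)\le\frac{\Delta}{2Nk}.
\]
In particular, for $0<\varepsilon\le1$, we have $\delta\le\varepsilon$ as soon as $k\ge2\Delta/(N\varepsilon^2)$.
\end{thm}

\begin{proof}
The function $h(x)=x-\log(1+x)$ is convex and strictly increasing on $[0,\infty)$. Also $a-1-\log a\ge h(|a-1|)$ for all $a>0$. This is an equality for $a\ge1$, and for $a=1-x<1$ it reads $\log\frac{1+x}{1-x}\ge2x$.

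Let $P$ be the permutation matrix of $\sigma$. By \eqref{eq:stepF}, step $u$ raises $\log F_P$ by at least $h(|a_u-1|)$. By \eqref{eq:max}, the total rise is at most $\log F_P(P)-\log F_P(W_0)=\Delta$.

By \eqref{eq:stepd}, $d_{\cL}(W_t)$ is nonincreasing, so it is at least $2N\delta$ at the end of each sweep. By Proposition~\ref{prop:first}, the average of $|a_u-1|$ over the $2N$ first visits of a sweep is at least $\delta$. By Jensen's inequality, each sweep raises $\log F_P$ by at least $2Nh(\delta)$. Hence $2Nk\,h(\delta)\le\Delta$. The last assertion follows from $h(\varepsilon)\ge\varepsilon^2/4$ on $[0,1]$.
\end{proof}

The dependence on $\varepsilon$ is the same as in the analysis of the alternating algorithm in \cite{AWR}. For that particular order the sharper rate $O(1/k)$ is known \cite{Wang}, and we do not claim that our bound is optimal.

\end{document}
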